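# Coflow Scheduling Is Hard Even Where Makespan Is Easy

Claude

*Autonomous unpublished manuscript*

## Abstract

Jahanjou, Kantor and Rajaraman gave an $O(\log n/\log\log n)$-approximation for routing and scheduling circuit-based coflows in a directed network with $n$ arcs. The matching lower bound is inherited from makespan minimization. This leaves open whether the ratio can be improved on networks where makespan is easy.

We show that it can hardly be improved at all. We describe a class of instances on planar acyclic networks of treewidth at most four, with unit capacities and unit flow sizes. In this class the optimal makespan of every set of flows is computable in linear time, and total weighted *flow* completion time has a 4-approximation. Nevertheless, the best polynomial-time ratio for total *coflow* completion time is $\Theta(\log w/\log\log w)$ when coflows have at most $w$ flows, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It is NP-hard to achieve ratio $o(\log m/\log\log m)$ when every connected component has at most $m$ arcs, and a randomized algorithm matches this bound. Finally, unless 3SAT on formulas of size $\nu$ has a randomized $2^{\nu^{o(1)}}$-time algorithm, the ratio $O(\log n/\log\log n)$ is optimal on this class up to a factor $(\log\log\log n)^{O(1)}$.

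## 1 Introduction

A *coflow* [7] is a group of data transfers that is useful only once all of them have arrived. Jahanjou, Kantor and Rajaraman [18] studied how to minimize the total weighted completion time of coflows in a general network. In their circuit-based model with paths not given, each flow must be assigned one path and a bandwidth over time.

This objective has two classical extremes. With a single coflow it is makespan, and with one flow per coflow it is total weighted completion time. The lower bound in [18] uses only the first extreme, and the algorithm there works by reducing to makespan problems. The authors ask for better ratios on special classes of networks. One might expect a constant ratio wherever both extremes are easy. We show that grouping flows into coflows can, by itself, make the problem almost as hard as it is on arbitrary networks.

A small example shows the mechanism. Take four consecutive unit-capacity links $e_1,\dots,e_4$ and three unit flows. The first flow must cross either both of $e_1,e_2$ or both of $e_3,e_4$. The second must cross $e_1$ or $e_2$, and the third must cross $e_3$ or $e_4$. Any two of the flows can finish by time 1, but all three need time 2. Now take many disjoint copies and group their flows into coflows. Makespan is still trivial. However, the coflows that miss time 1 must include a flow from every copy, so choosing them is a covering problem. Our proof turns this into an unbounded gap.

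### 1.1 Models and Notation

A network is a directed graph with $n$ capacitated arcs. A schedule assigns each flow one source–sink path and a bandwidth function, so that capacities are respected at all times. The flows are partitioned into coflows. A coflow $F$ has weight $\omega_F$ and completes at the time $C_F$ when its last flow has been delivered. The cost of a schedule is $\sum_F\omega_FC_F$, and $\mathrm{OPT}$ is the minimum cost. The ratio of a randomized algorithm refers to its expected cost.

Throughout, **capacities and flow sizes are 1 and release times are 0**. Once paths are fixed, the minimum makespan of a set of flows is then its *congestion* $k$, the largest number of its flows on one arc. That arc needs time $k$, and giving every flow bandwidth $1/k$ achieves it.

The *width* $w$ is the largest number of flows in a coflow. We write $m$ for the largest number of arcs in a weakly connected component. In expressions such as $\log u/\log\log u$, small values of $u$ are replaced by a suitable constant.

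#### Nested instances

Take a forest of rooted ordered trees in which some internal nodes are *marked*. Each node $z$ contributes two vertices $a_z,b_z$ and the following arcs.

- If $z$ is a leaf, it contributes $(a_z,b_z)$.
- If $z$ has children $z_1,\dots,z_k$, it contributes $(a_z,a_{z_1})$, $(b_{z_k},b_z)$, and $(b_{z_i},a_{z_{i+1}})$ for $i<k$.

For each tree these arcs form one directed path, its *spine*. Let $I(z)$ be the part of the spine from $a_z$ to $b_z$.

Each marked node $z$ also has a source $s_z$, a sink $d_z$, and arcs $(s_z,a_{z_i})$ and $(b_{z_i},d_z)$ for every child $z_i$. It carries one flow $f_z$ from $s_z$ to $d_z$. A *nested instance* consists of such a forest and any partition of its flows into weighted coflows.

### 1.2 Our Results and Techniques

Nested networks are acyclic and planar, and have treewidth at most four (Lemma 3). Both extremes of the objective are easy on them.

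**Theorem 1.** *On nested instances the following hold.*

*(a) The minimum makespan of any given set of flows can be computed in linear time.*

*(b) Instances of width 1 have a polynomial-time 4-approximation.*

*(c) There is a randomized $O(\log u/\log\log u)$-approximation running in expected polynomial time, where $u=\min\{w,m\}$.*

Our main result is that the problem between the extremes is hard.

**Theorem 2.** *There are constants $c_0,c_1>0$ such that the following hold for nested instances with unit weights.*

*(a) For every sufficiently large fixed $m$, approximation within $c_0\log m/\log\log m$ is NP-hard. This holds even if the network consists of disjoint copies of one graph that has at most $m$ arcs and depends only on $m$.*

*(b) For every sufficiently large fixed $w$, no randomized polynomial-time algorithm has ratio $c_0\log w/\log\log w$ on instances of width at most $w$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

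*(c) For every fixed $\epsilon\in(0,1)$, no randomized polynomial-time algorithm has ratio $(\log n)^{1-\epsilon}$, unless NP has randomized quasi-polynomial-time algorithms.*

*(d) No randomized polynomial-time algorithm has ratio*
$$\frac{\log n}{\log\log n\,(\log\log\log n)^{c_1}},$$
*unless 3SAT on formulas of size $\nu$ has a bounded-error algorithm with running time $2^{\nu^{o(1)}}$.*

| Nested instances with | Approximation | Hardness | Assumption |
|---|---|---|---|
| one coflow | exact | – | – |
| width 1 | 4 | – | – |
| width $\le w$ | $O\big(\frac{\log w}{\log\log w}\big)$ | $\Omega\big(\frac{\log w}{\log\log w}\big)$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
| components of $\le m$ arcs | $O\big(\frac{\log m}{\log\log m}\big)$ | $\Omega\big(\frac{\log m}{\log\log m}\big)$ | $\mathrm P\ne\mathrm{NP}$ |
| $n$ arcs | $O\big(\frac{\log n}{\log\log n}\big)$ | $\frac{\log n}{\log\log n\,(\log\log\log n)^{O(1)}}$ | as in Theorem 2(d) |

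*Table 1: Upper and lower bounds for nested instances.*

By Theorem 1(a), the lower bounds also apply to algorithms that have an exact makespan oracle for arbitrary sets of flows. The framework of [18] uses makespan routines whose guarantees are relative to a linear program. Under the stated assumptions, a guarantee relative to the true optimal makespan cannot replace this, even if the routine is exact.

The reduction starts from a constraint satisfaction problem and builds trees with $h$ levels of flows. Each flow chooses a way to satisfy one constraint. Each coflow is named by a sequence of $h$ points from a fixed set, and the name of a flow's coflow records the branches above that flow.

A satisfying assignment identifies a $1/h$ fraction of the names such that, once these coflows are postponed, all other flows have disjoint paths. If the constraints are far from satisfiable, we follow the density of the coflows that a schedule finishes early. This density barely drops along suitably chosen branches, which forces $h$ early flows onto one arc.

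### 1.3 Previous Work

#### Coflows in networks

When paths are given or flows can be split freely, Chowdhury et al. [6] improve the constant of [18] to essentially 2. A lower bound of $2-\epsilon$ comes from concurrent open shop [2, 23]. To our knowledge, this was also the best lower bound in the circuit model for planar networks, for networks of bounded treewidth, and for networks on which makespan is easy.

#### Congestion minimization

Chuzhoy, Guruswami, Khanna and Talwar [9] prove $\Omega(\log n/\log\log n)$ hardness in general directed graphs, unless NP has randomized $\nu^{O(\log\log\nu)}$-time algorithms. We do not improve this bound for general networks. Chuzhoy and Naor [10] prove $\Omega(\log\log n)$ hardness for machine minimization, which amounts to choosing intervals on a line. Their instances are not required to be planar or to have bounded treewidth. In both works it is the makespan that is hard.

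Recursive branching gadgets like ours underlie known integrality gaps for these problems [8, 19]. We do not claim the gadget as new. What is new is the way coflows couple its copies.

#### Group completion times

Darbouy and Friggstad [11] obtain constant ratios for sum coloring with bundles when the chromatic number is within a constant factor of the clique number in every induced subgraph. Lindermayr, Liu and Megow [20] give a general reduction from group completion time to makespan, which needs a guarantee relative to a fractional load bound. Concurrent open shop and sum coloring with bundles on paths [17] are NP-hard although both of their extremes are easy. Both problems, however, have constant-factor approximations.

#### Tools

Viewing a constraint system as a monotone covering problem follows Dinur and Safra [13], and Hirahara [16] did so with the PCP of [12]. Naming objects by sequences is related to gap amplification by graph products [4]. Sampling to bound the width follows Trevisan's degree reduction [24]. Our algorithms combine standard ideas: doubling [15], the interval-indexed program of [18], randomized rounding [21], and rounding with alteration on a line [5].

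We prove Theorem 1 in §2 and Theorem 2 in §3, and list open problems in §4.

## 2 Nested instances

#### Two lemmas

**Lemma 3.** *The network of a nested instance is acyclic and planar, and has treewidth at most 4. A tree with $t$ nodes gives one component with between $t$ and $4t$ arcs.*

*Proof.* Each spine is a path, sources have no incoming arcs, and sinks have no outgoing arcs. So the network is acyclic. A spine has $2t-1$ arcs, and at most $2(t-1)$ other arcs meet it.

Draw the spine horizontally. If $z'$ is a proper descendant of $z$, all neighbors of $s_{z'}$ lie inside $I(z_i)$ for a single child $z_i$ of $z$. If neither node descends from the other, $I(z)$ and $I(z')$ are disjoint. Hence the neighborhoods of different sources do not interleave, and the sources can be drawn above the spine without crossings. The sinks are drawn below it in the same way.

For an internal node $z$, let $v_0,\dots,v_{2k+1}$ be the sequence $a_z,a_{z_1},b_{z_1},\dots,a_{z_k},b_{z_k},b_z$. Form a path of bags $\{s_z,d_z,b_z,v_i,v_{i+1}\}$ for $0\le i\le 2k$, omitting $s_z,d_z$ if $z$ is unmarked. A leaf $z$ has the single bag $\{a_z,b_z\}$. Attach the first bag of each child $z_i$ to the bag of $z$ that contains both $a_{z_i}$ and $b_{z_i}$. This is a tree decomposition with bags of size at most 5. ∎

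We say that $f_z$ *picks* the child $z_i$ if it goes from $s_z$ along $I(z_i)$ to $d_z$. Write $v\preceq v'$ if $v$ is $v'$ or an ancestor of $v'$. Given picks for some flows, the *load* of $v'$ is the number of these flows that pick a node $v\preceq v'$.

For a set $S$ of flows, let $\kappa_S(z)=0$ if $z$ is a leaf. Otherwise let
$$
\kappa_S(z)=\begin{cases}\max\{\max_i\kappa_S(z_i),\ 1+\min_i\kappa_S(z_i)\}&\text{if $z$ carries a flow of $S$,}\\ \max_i\kappa_S(z_i)&\text{otherwise.}\end{cases}\tag{1}
$$

**Lemma 4.** *Every schedule can be modified, without changing completion times, so that each flow picks a child. The congestion of a set of picks is its largest load. The minimum makespan of $S$ is the largest value of $\kappa_S$ at a root.*

*Proof.* A path from $s_z$ to $d_z$ enters the spine at some $a_{z_i}$ and leaves it at $b_{z_j}$ with $j\ge i$. It therefore contains $I(z_i)$. Letting the flow leave at $b_{z_i}$ adds only an arc that no other flow can use.

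A spine arc contributed by $v'$ lies in $I(v)$ exactly when $v\preceq v'$, and each terminal arc carries at most one flow. This proves the second claim.

For the third, we show by induction that $\kappa_S(z)$ is the least possible maximum load when only the flows of $S$ in the subtree of $z$ are routed. The subtrees of the children are independent. If $f_z\in S$ picks $z_i$, it adds one to every load in the subtree of $z_i$ and changes no other load. The best choice of $i$ gives (1). ∎

Lemma 4 proves Theorem 1(a). In the rest of this section, $L$ is the least nonnegative integer such that there are at most $2^L$ flows.

### 2.1 One Flow per Coflow

Let $W(z,k)$ be the largest weight of a set $S$ of flows in the subtree of $z$ with $\kappa_S(z)\le k$. If $z$ is unmarked or $k=0$, then $W(z,k)=\sum_iW(z_i,k)$. Otherwise $W(z,k)$ is the larger of this sum and
$$\omega_{f_z}+\max_i\Big(W(z_i,k-1)+\sum_{j\ne i}W(z_j,k)\Big).$$
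So a heaviest set of flows with makespan at most $k$ can be found in polynomial time.

For $i=0,\dots,L$, use the interval $[2^i-1,\,2^{i+1}-1]$ to send the unsent flows of a heaviest set with makespan at most $2^i$. For $i=L$ take the set of all flows.

Let $U(t)$ and $U^*(t)$ be the unfinished weight at time $t$ in this schedule and in an optimal one. Then $U(t)\le U^*(2^i)$ for $t\ge2^{i+1}-1$. Also, $U^*(1/2)$ is the total weight. Since $U^*$ is nonincreasing,
$$\int_0^\infty U\le U^*(1/2)+\sum_{i\ge0}2^{i+1}U^*(2^i)\le2\int_0^{1/2}U^*+4\sum_{i\ge0}\int_{2^{i-1}}^{2^i}U^*\le4\,\mathrm{OPT}.$$
This proves Theorem 1(b).

### 2.2 Arbitrary Coflows

**The linear program.** For $0\le i\le L$, the variable $y_{F,i}\ge0$ indicates that coflow $F$ is in class $i$. For a child $v$ of a marked node $z$, the variable $x_{v,i}\ge0$ indicates that $f_z$ picks $v$ and its coflow is in class $i$. Minimize $\sum_{F,i}\omega_F2^iy_{F,i}$ subject to
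$$
\begin{aligned}
\sum_iy_{F,i}&=1&&\text{for all }F,\\
\sum_{v\text{ child of }z}x_{v,i}&=y_{F,i}&&\text{for all }F,\ f_z\in F\text{ and }i,\\
\sum_{i'\le i}\ \sum_{v\preceq v'}x_{v,i'}&\le2^i&&\text{for all nodes }v'\text{ and all }i.
\end{aligned}
$$
Given an optimal schedule, put $F$ in class $\min\{L,\lceil\log_2C_F\rceil\}$. By Lemma 4 this gives a feasible solution of value at most $2\,\mathrm{OPT}$.

**Rounding.** Take an optimal solution, and let $i(F)$ be the least $i$ with $\sum_{i'\le i}y_{F,i'}\ge1/2$. More than half of the mass of $F$ lies in classes $i\ge i(F)$, so
$$\sum_F\omega_F2^{i(F)}\le4\,\mathrm{OPT}.$$
Let $\lambda\ge3$ be the least integer with $(e/\lambda)^\lambda\le1/(4u)$. Then $\lambda=O(\log u/\log\log u)$.

In round $i=0,\dots,L$, consider the unsent coflows $F$ with $i(F)\le i$. Each of their flows independently picks a child $v$ with probability proportional to $\sum_{i'\le i(F)}x_{v,i'}$. The load of any node is a sum of independent indicators with mean at most $2^{i+1}$. By the Chernoff bound, it reaches $\lambda2^{i+1}$ with probability at most $1/(4u)$.

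Call $f_z$ *admitted* if the load of $z$ is less than $\lambda2^{i+1}$. The admitted flows have congestion at most $\lambda2^{i+1}$. Indeed, among the admitted flows counted in the load of a given node, let $f_z$ be the deepest. All the others are counted in the load of $z$. Round $i$ lasts $\lambda2^{i+1}$ time units and sends those coflows whose flows are all admitted. In round $L$ every flow is admitted.

If $u=w$, a participating coflow stays unsent in a round with probability at most $1/4$. If $u<w$, then $u=m$, and we redraw the picks in each tree until all its loads are below $\lambda2^{i+1}$. A tree has at most $m$ nodes, so each attempt succeeds with probability at least $3/4$. Then every flow is admitted.

Round $i$ ends by time $\lambda2^{i+2}$. In both cases, therefore,
$$\mathbb E[C_F]\le\sum_{j\ge0}4^{-j}\lambda2^{i(F)+j+2}=8\lambda2^{i(F)}.$$
The expected cost is at most $32\lambda\,\mathrm{OPT}$, which proves Theorem 1(c).

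## 3 The lower bound

A *$q$-CSP* $\Gamma$ has variables over a finite alphabet and $Q$ constraints. A constraint consists of a tuple $(y_1,\dots,y_q)$ of variables, possibly with repetitions, and the list of value tuples $\alpha=(\alpha_1,\dots,\alpha_q)$ that satisfy it. We call these tuples its *options*. An option gives a repeated variable the same value in each position.

An instance with an empty list is trivially unsatisfiable, so we assume that all lists are nonempty. By repeating options, we assume that each list has exactly $K\ge2$ entries. We also assume that every variable occurs in some constraint.

A *literal* is a pair (variable, value). The size $|\Gamma|$ is the length of the description plus the number of literals. The value $\mathrm{val}(\Gamma)$ is the largest fraction of constraints satisfied by one assignment.

**Theorem 5.** *Given a $q$-CSP $\Gamma$ and an integer $h\ge2$, put*
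$$D=\lceil256\,qh\ln(2K)\rceil,\qquad B=(KD)^h.$$
*In randomized time $(|\Gamma|h)^{O(h)}$ one can compute a number $N$ and a nested instance with unit weights, $w\le128B$ and $m\le4B$, such that:*

*(i) if $\Gamma$ is satisfiable, then $\mathrm{OPT}\le2N$;*

*(ii) if $\mathrm{val}(\Gamma)\le(1024h^3)^{-q}$, then $\mathrm{OPT}>hN/2$ with probability at least $2/3$.*

*For fixed $h,q,K$ there is also a deterministic polynomial-time version, without the bound on $w$. In it, (ii) always holds, and all components are copies of one graph determined by $h,q,K$.*

### 3.1 The Reduction

Put $\theta=1/(8h)$.

**Reformulation.** We first replace $\Gamma$ by a covering problem on a set $X$ with uniform measure $\mu$. In a satisfiable instance, a small subset of $X$ covers an option of every constraint. In an instance of low value, even a set that misses only a $\theta$ fraction of $X$ fails to do so.

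**Lemma 6.** *In time polynomial in $|\Gamma|$ and $h$, one can construct a set $X$ with $|X|\ge4$ and a distribution $\mathcal D_{\varphi,\alpha}$ on $X$ for each constraint $\varphi$ and each of its options $\alpha$, with the following properties.*

*(a) If $\Gamma$ is satisfiable, there is a set $Z\subseteq X$ with $\mu(Z)\le1/h^2$ such that every $\varphi$ has an option $\alpha$ for which $\mathcal D_{\varphi,\alpha}$ is supported in $Z$.*

*(b) If $\mathrm{val}(\Gamma)\le(1024h^3)^{-q}$ and $G\subseteq X$ has $\mu(G)\ge\theta$, then at least half of the constraints $\varphi$ satisfy $\mathcal D_{\varphi,\alpha}(G)\ge\theta/(2q)$ for all their options $\alpha$.*

*Proof.* Let $\deg(y)$ be the number of positions in which the variable $y$ occurs, so that $\sum_y\deg(y)=qQ$. Let $p$ be the least prime that is at least $h^2qQ$ and at least the number of literals. Put $r=\lfloor p/(h^2qQ)\rfloor\ge1$. Then
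$$\frac1{2h^2qQ}\le\frac rp\le\frac1{h^2qQ}.\tag{2}$$
Identify the literals with distinct elements of $\mathbb F_p$, and let $X=\mathbb F_p^2$. For a literal $\ell$ of the variable $y$, define
$$X_\ell=\big\{(\xi,\eta)\in X:\ \xi\ell+\eta\in\{0,1,\dots,r\deg(y)-1\}\big\}.$$
Then $\mu(X_\ell)=r\deg(y)/p$, and the events $X_\ell$ are pairwise independent. To sample $\mathcal D_{\varphi,\alpha}$, choose a uniform position $i\in[q]$ and then a uniform point of $X_{(y_i,\alpha_i)}$.

For (a), let $Z$ be the union of the sets $X_\ell$ over the literals of a satisfying assignment. By (2), $\mu(Z)\le rqQ/p\le1/h^2$. For each constraint, take the option given by that assignment.

For (b), call a literal $\ell$ *bad* if $\mu(G\mid X_\ell)<\theta/2$. Let $Y(x)$ be the number of bad literals $\ell$ with $x\in X_\ell$, and let $\beta=\mathbb E\,Y$. Pairwise independence gives $\operatorname{Var}Y\le\beta$. We also have $\mathbb E[Y\mathbf 1_G]\le\beta\theta/2\le\beta\mu(G)/2$. By the Cauchy–Schwarz inequality,
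$$\frac{\beta\mu(G)}2\le\mathbb E[(\beta-Y)\mathbf 1_G]\le\sqrt{\beta\mu(G)}.$$
Hence $\beta\le4/\mu(G)\le32h$.

Let $L_y$ be the set of values that form a bad literal with $y$. By (2),
$$\sum_y\deg(y)|L_y|=\frac{\beta p}r\le64h^3qQ.$$
By Markov's inequality, at least three quarters of the constraints satisfy
$$\frac1q\sum_{i=1}^q|L_{y_i}|\le256h^3.\tag{3}$$

Suppose that more than half of the constraints have an option consisting only of bad literals. Then more than a quarter have such an option and also satisfy (3). Give each variable $y$ an independent uniform value from $L_y$, or an arbitrary value if $L_y$ is empty. By the AM–GM inequality, each of these constraints is satisfied with probability at least
$$\prod_i|L_{y_i}|^{-1}\ge(256h^3)^{-q}.$$
So $\mathrm{val}(\Gamma)>\frac14(256h^3)^{-q}\ge(1024h^3)^{-q}$, a contradiction.

Thus, for at least half of the constraints, every option contains a literal that is not bad. The position of that literal is sampled with probability $1/q$, and the sampled point then lies in $G$ with probability at least $\theta/2$. ∎

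**The construction.** Coflows are named by the sequences in $X^h$, and $N=|X|^h$. For a *history* $P\in X^j$ with $0\le j<h$, the procedure $\mathrm{Grow}(P)$ builds a random tree as follows. All random choices are independent.

1. Create a marked root $z$. Choose a uniform name in $X^h$ that begins with $P$, and put $f_z$ in the coflow with that name.
2. Choose a uniform constraint $\varphi$. Give $z$ one unmarked child $z_\alpha$ for each of the $K$ options $\alpha$ of $\varphi$.
3. If $j=h-1$, stop. Otherwise, give each $z_\alpha$ exactly $D$ subtrees. For each of them, draw $x$ from $\mathcal D_{\varphi,\alpha}$ and run $\mathrm{Grow}(Px)$, where $Px$ is $P$ followed by $x$.

Every output of $\mathrm{Grow}(\varnothing)$ has the same shape, with $h$ marked nodes on each root–leaf path. Its number of nodes is
$$(K+1)\sum_{j<h}(KD)^j\le2(K+1)(KD)^{h-1}\le B.$$
Names that receive no flow are not coflows and contribute no cost.

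**Completeness.**

**Lemma 7.** *If $\Gamma$ is satisfiable, then every forest of outputs of $\mathrm{Grow}(\varnothing)$ has a schedule of cost at most $2N$.*

*Proof.* Take $Z$ from Lemma 6(a). Call a name, and every flow with that name, *late* if some entry of the name lies in $Z$. At most $N/h$ names are late.

Let each flow $f_z$ pick a child $z_\alpha$ for which $\mathcal D_{\varphi,\alpha}$ is supported in $Z$, where $\varphi$ is the constraint drawn at $z$. Every marked node below this child has a point of $Z$ in its history, so its flow is late.

If two flows share an arc, one of them lies below the child picked by the other, and is therefore late. So the flows that are not late have arc-disjoint paths, and we send them during $[0,1]$. The late flows have congestion at most $h$, and we send them during $[1,h+1]$. The cost is at most $N+h\cdot N/h=2N$. ∎

**Soundness.** For a set $A\subseteq X^h$ of names, write $\kappa_A$ for the function (1) applied to the flows with names in $A$.

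**Lemma 8.** *Suppose that $\mathrm{val}(\Gamma)\le(1024h^3)^{-q}$ and $|A|\ge3N/8$. Then the root of $\mathrm{Grow}(\varnothing)$ has $\kappa_A\ge h$ with probability at least $1/16$.*

*Proof.* Among the names that begin with $P$, let $\Phi(P)$ be the fraction that lie in $A$. We prove the following claim by downward induction on $j<h$. The case $j=0$ is the lemma.

> If $P\in X^j$ and $\Phi(P)\ge3/8-j\theta$, then the root $z$ of $\mathrm{Grow}(P)$ has $\kappa_A(z)\ge h-j$ with probability at least $1/16$.

Since $j\theta<1/8$, we have $\Phi(P)\ge1/4$. So the name of $f_z$ lies in $A$ with probability at least $1/4$. This settles the case $j=h-1$.

Let $j<h-1$, and put $G=\{x\in X:\Phi(Px)\ge\Phi(P)-\theta\}$. Since $\Phi\le1$ and $\Phi(P)-\theta\ge0$,
$$\Phi(P)=\mathbb E_x\,\Phi(Px)\le\mu(G)+\Phi(P)-\theta.$$
Hence $\mu(G)\ge\theta$. By Lemma 6(b), with probability at least $1/2$ the constraint $\varphi$ drawn at $z$ satisfies $\mathcal D_{\varphi,\alpha}(G)\ge\theta/(2q)$ for every option $\alpha$. Fix such a $\varphi$.

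The induction hypothesis applies to $Px$ whenever $x\in G$. So each of the $D$ subtrees below $z_\alpha$ independently has $\kappa_A\ge h-j-1$ at its root with probability at least
$$\frac\theta{2q}\cdot\frac1{16}=\frac1{256qh}.$$
The node $z_\alpha$ is unmarked, so by (1) one such subtree is enough to give $\kappa_A(z_\alpha)\ge h-j-1$. Therefore
$$\Pr[\kappa_A(z_\alpha)<h-j-1]\le e^{-D/(256qh)}\le\frac1{2K}.$$
With probability at least $1/2$, all $K$ children of $z$ have $\kappa_A\ge h-j-1$. If the name of $f_z$ also lies in $A$, then (1) gives $\kappa_A(z)\ge h-j$.

The name of $f_z$ is independent of all other choices. So the total probability is at least $\frac14\cdot\frac12\cdot\frac12=\frac1{16}$. ∎

**Sampling.** We can now prove Theorem 5. Run $\mathrm{Grow}(\varnothing)$ independently $16N$ times. Then *delete* every name that has received more than $128B$ flows, by unmarking the nodes that carry these flows. There are at most $16NB$ flows, so at most $N/8$ names are deleted.

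The bounds on $w$, on $m$ and on the running time follow from the construction and Lemma 3. Deleting flows cannot increase the optimum, so Lemma 7 gives (i).

For (ii), fix $A$ with $|A|\ge3N/8$, and consider the trees before deletion. By Lemma 8, the probability that no root has $\kappa_A\ge h$ is at most $(15/16)^{16N}\le e^{-N}$. There are at most $2^N$ sets $A$, and $(2/e)^N\le1/3$ because $N\ge4$. So with probability at least $2/3$, every such $A$ has a root with $\kappa_A\ge h$. Assume that this event occurs.

Take any schedule of the final instance. Let $A$ consist of the undeleted names that either have no flows or complete strictly before time $h$. Deletion does not affect $\kappa_A$, and by Lemma 4 we have $\kappa_A<h$ at every root. Hence $|A|<3N/8$. More than $N-3N/8-N/8=N/2$ coflows therefore complete at time $h$ or later. This proves (ii).

For the deterministic version, include one tree for every possible outcome of $\mathrm{Grow}(\varnothing)$, and delete nothing. There are at most $(NQ|X|)^B$ outcomes, which is polynomial in $|\Gamma|$ when $h,q,K$ are fixed. Lemma 7 gives (i). Lemma 8 shows that every $A$ with $|A|\ge3N/8$ has a root with $\kappa_A\ge h$, so (ii) follows as before. ∎

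### 3.2 Choosing the Parameters

Theorem 5 turns an algorithm with ratio at most $h/16$ into a test that separates cases (i) and (ii). Run the algorithm on the constructed instance, and accept if the cost is at most $hN/2$. In case (i), Markov's inequality shows that the test accepts with probability at least $3/4$. In case (ii), it accepts with probability at most $1/3$. If the reduction and the algorithm are both deterministic, the test never errs.

We apply this test to two known PCPs.

**Theorem 9** (PCP theorem [1] and parallel repetition [22]). *There is a constant $\gamma$ such that, for every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish satisfiable 2-CSPs over an alphabet of size at most $\delta^{-\gamma}$ from those of value at most $\delta$.*

*Proof of Theorem 2(a) and (b).* Fix $h\ge2$, and apply Theorem 9 with $\delta=(1024h^3)^{-2}$. We can take $K=\lceil\delta^{-2\gamma}\rceil=h^{O(1)}$, and then $D=h^{O(1)}$. So $128B\le h^{Ch}$ for an absolute constant $C\ge1$.

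Let $u$ be the given bound on the component size or on the width, and choose
$$h=\Big\lfloor\frac{\log u}{C\log\log u}\Big\rfloor.$$
For large $u$ we have $h\ge2$ and $128B\le u$. Since $h$ is fixed, both versions of Theorem 5 run in polynomial time. The deterministic version gives (a), and the randomized version gives (b). ∎

**Theorem 10** (Dinur, Harsha and Kindler [12, Theorem 1.4]). *Every language in NP has a nonadaptive PCP verifier with perfect completeness and soundness error $\nu^{-\Omega(1)}$ on inputs of size $\nu$. The verifier uses $O(\log\nu)$ random bits and makes $(\log\log\nu)^{O(1)}$ queries to a proof over an alphabet of size at most $\nu$.*

*Proof of Theorem 2(c) and (d).* Repeat the verifier a constant number of times, so that its error is at most $1/\nu$. Pad its queries to exactly $q=\lceil(\log\log\nu)^a\rceil$ for a suitable constant $a$. Listing the accepting answers for each random string produces a $q$-CSP of size $\nu^{O(q)}$, in time $\nu^{O(q)}$.

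If $h\le\nu^{1/(4q)}$ and $\nu$ is large, then $1/\nu\le(1024h^3)^{-q}$, so Theorem 5 applies. Its running time, and hence also $n$, is at most $2^{O(hq\log\nu)}$.

For (c), take $h=\lceil(\log\nu)^{2/\epsilon}\rceil$. The running time is quasi-polynomial in $\nu$. For large $\nu$ we have $\log n\le h(\log\nu)^2\le h^{1+\epsilon}$, and so
$$(\log n)^{1-\epsilon}\le h^{1-\epsilon^2}\le h/16.$$

For (d), take $h=\lfloor\nu^{1/(4q)}\rfloor$. Then $\log\nu=O(q\log h)$. So the logarithm of the running time, and also $\log n$, is at most
$$\Lambda=C'hq^2\log h=\nu^{o(1)}$$
for a constant $C'\ge1$. For large $\nu$ we have $\log\Lambda\ge\log h$ and $\log\log\Lambda\ge\frac12\log\log\nu$. The latter gives $q=O((\log\log\Lambda)^a)$.

Put $c_1=2a+1$ and $g(t)=t/(\log t\,(\log\log t)^{c_1})$. This function is increasing for large $t$, and $n\ge h$ tends to infinity with $\nu$. Hence
$$g(\log n)\le g(\Lambda)=O\!\left(\frac{hq^2}{(\log\log\Lambda)^{2a+1}}\right)=o(h).$$
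An algorithm with ratio $g(\log n)$ would therefore decide 3SAT with bounded error in time $2^{\nu^{o(1)}}$. ∎

## 4 Conclusion and Open Problems

On nested instances, makespan is exactly solvable and total weighted flow completion time has a constant ratio. Under the assumptions of Theorem 2, coflow scheduling on these instances is still nearly as hard as on arbitrary directed networks. Planarity, bounded treewidth and an exact makespan algorithm, even taken together, do not allow a substantially better ratio than that of [18].

Our bounds are tight up to constant factors in $w$ and in $m$. In terms of $n$, a factor $(\log\log\log n)^{O(1)}$ remains, and it comes from the number of queries in Theorem 10. Suppose that the sliding scale conjecture [3] holds and that 3SAT needs randomized time $2^{\nu^{\Omega(1)}}$. Then Theorem 5 with $q=O(1)$ and $h$ a small power of $\nu$ gives the tight bound $\Omega(\log n/\log\log n)$. Can this be proved without the conjecture? Does some lower bound that grows with $n$ hold for nested instances assuming only $\mathrm P\ne\mathrm{NP}$?

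Our construction needs directed arcs and long paths. It says nothing about undirected planar networks, or about fat-trees and Clos networks, for which congestion is studied in [14]. It would be interesting to know how much harder coflows are than makespan on those networks.
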